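# DiSC Without a Difference: Exact Criticality and a Two-Sided Stochastic Airy Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether an observed difference between two conditions exceeds what noise would produce is a basic step in data analysis. The DiSC method of Sristi, Mishne and Jaffe projects the leading eigenvectors of one graph out of another and reports the resulting singular values as significance levels. We determine the limiting distribution of these levels when the graphs are independent samples of one dense, balanced stochastic block model. For weight matrices, every detectable shared eigenvector leaves a residue that lies exactly at the Baik–Ben Arous–Péché threshold, whatever its strength. The residue couples the two edges of the noise spectrum, and the null law is the spectrum of a stochastic Airy operator on the whole real line. For random-walk matrices we find a sharp transition. The same operator appears on an explicit curve of edge probabilities, with Tracy–Widom behavior on one side and spurious outliers on the other.

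## 1 Introduction

Comparing the connectivity of the same features under two conditions is a common task in genomics, imaging and neuroscience. Sristi, Mishne and Jaffe (2022) proposed a spectral method for it, called DiSC. Given graphs $G_A,G_B$ on the features, DiSC multiplies the random-walk matrix of $G_B$ by a projection that removes the leading eigenvectors of $G_A$. The singular values of the product are the *significance levels*, and a drop between consecutive levels is read as evidence of a difference. Their analysis, carried out with weight matrices, shows that a sufficiently large new community can be recovered.

Here we ask what the significance levels look like when there is no difference. One might expect the projection to remove the shared communities and leave only noise. However, it is computed from a noisy graph, so part of the shared signal survives.

Null distributions are known for several other spectral statistics. Tracy–Widom limits arise when a fitted block model is subtracted from one graph (Lei, 2016), or when two graphs are subtracted from each other (Ghoshdastidar and von Luxburg, 2018). Li and Li (2018) and Brahma, Agterberg and Chen (2026) study distances between estimated eigenspaces. The closest work in spirit is that of Mariétan and Morgenthaler (2020). They whiten one spiked covariance estimate by another and find *residual spikes* under the null. Their spikes are isolated and have Gaussian fluctuations.

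A second line of work concerns the threshold at which a low-rank signal creates an outlier (Baik, Ben Arous and Péché, 2005). Building on Ramírez, Rider and Virág (2011), Bloemendal and Virág (2013, 2016) described Gaussian matrices at this threshold by a stochastic Airy operator on a half-line. Bykhovskaya, Gorin and Sodin (2025) gave a description through limits of resolvent entries, which Bao, Wang and Zhu (2026) extended to eigenvectors. In these works the signal is tuned to the threshold, and only one spectral edge takes part.

This paper makes three contributions: 1) we show that DiSC with weight matrices lands on the threshold without any tuning; 2) we identify the joint null law of its leading levels, a limit that to our knowledge has not appeared before; 3) we determine the null behavior of the original random-walk algorithm, including the exact region where it produces spurious outliers.

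Sec. 2 sets up the model. Sec. 3 explains the mechanism, constructs the limiting operator and proves the main result, Theorem 1. Examples follow in Sec. 4 and limitations in Sec. 5. The lemmas are proved in the appendix.

## 2 Problem formulation

Fix $k\ge1$ and divide $n$ nodes into $k$ communities of equal size. Let $W_A,W_B$ be independent symmetric matrices with independent Bernoulli entries on and above the diagonal. In both, the edge probability is $p$ within a community and $q<p$ between communities. The probabilities may depend on $n$, but stay bounded away from $0$ and $1$. Set

$$v=\frac{p(1-p)+(k-1)q(1-q)}k,\qquad \lambda=\frac{p-q}{p+(k-1)q},\qquad \mu=\frac{p(1-p)-q(1-q)}{kv},$$

with the convention $\mu=0$ if $k=1$. Then $|\mu|$ is bounded away from $1$. Each weight matrix decomposes as

$$W/\sqrt{nv}=U\Theta U^T+Z .$$

The columns $u_1=n^{-1/2}\mathbf 1,u_2,\dots,u_k$ of $U$ are orthonormal and constant on communities. The diagonal matrix $\Theta$ has entries

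$$\theta_1=\frac{p+(k-1)q}{k}\sqrt{n/v},\qquad \theta_2=\dots=\theta_k=\lambda\theta_1 .$$

The noise $Z$ is centered, and its matrix of variances is

$$S=(s_{ij})=u_1u_1^T+\mu\sum_{a\ge2}u_au_a^T. \tag{1}$$

We assume that $\Theta^{-1}\to\rho$, a diagonal matrix with entries in $[0,1)$. This says that the communities are spectrally detectable. If $p,q$ are fixed, then $\rho=0$.

We consider two versions of the significance levels, each listed in decreasing order.

- **Weight matrices.** Fix $d\ge k$. Let $Q_A$ project onto the orthogonal complement of the eigenvectors of the $d$ largest eigenvalues of $W_A$. Let $\sigma_j$ be the singular values of $W_BQ_A/\sqrt{nv}$.
- **Random-walk matrices.** Let $P=D^{-1}W$, where $D$ is the degree matrix. Let $\hat Q_A$ project onto the orthogonal complement of the $k$ leading right eigenvectors of $P_A$. Let $\hat\sigma_j$ be the singular values of $\theta_1P_B\hat Q_A$. Up to the factor $\theta_1$, these are the levels of the original algorithm. For this version we always take $k\ge2$ and $p,q$ fixed.

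Throughout, $h=n^{-1/3}$, and $n_\pm(\cdot)$ counts positive or negative eigenvalues. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if $\Pr(|\xi|>n^\epsilon a)\le n^{-L}$ for all fixed $\epsilon,L>0$ and large $n$. Matrix norms are spectral unless marked otherwise.

## 3 The null law

### 3.1 A spiked matrix perspective

Let $Z$ be the noise of $W_B$. Then

$$W_BQ_A/\sqrt{nv}=(Z+UY_0^T)Q_A,\qquad Y_0=Q_AU\Theta, \tag{2}$$

and $Y_0$ is independent of $Z$.

For a single spike $\theta uu^T$ with $\theta>1$, the sample eigenvector has squared overlap approximately $1-\theta^{-2}$ with $u$ (Benaych-Georges and Nadakuditi, 2011). Hence $\|Q_Au\|\approx1/\theta$ and $\|Y_0\|\approx1$. A stronger community is estimated more accurately, but the error is multiplied by a larger signal, and the two effects cancel. The value $1$ is precisely the threshold for an outlier.

The spike in Eq. (2) is not symmetric, so it acts on both edges $\pm2$ of the spectrum of $Z$. The symmetric matrix $Q_AW_BQ_A$ analyzed by Sristi et al. does not share this criticality. Its spike $Y_0\Theta^{-1}Y_0^T$ is below the threshold.

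### 3.2 The two-sided stochastic Airy operator

Let $B^+,B^-$ be independent symmetric $r\times r$ Brownian motions, with variance $2x$ on the diagonal and $x$ off it. Consider the forms

$$\mathfrak h^\pm[f]=\int_0^\infty\big(|f'|^2+rx|f|^2\big)\,dx+\sqrt2\int_0^\infty f^*\,dB^\pm_x\,f$$

on the space $L^*$ where $\|f\|_*^2=\int_0^\infty(|f'|^2+(1+x)|f|^2)\,dx$ is finite. The noise term is defined by integration by parts.

We use two results of Bloemendal and Virág (2016, Sec. 3 and Theorem 1.2). First, almost surely $\mathfrak h^\pm[f]+C\|f\|_2^2$ is comparable to $\|f\|_*^2$ for some $C$, and the spectrum is discrete. Second, under the Dirichlet condition $f(0)=0$, the negated eigenvalues form the Airy$_1$ process, the edge limit of the Gaussian orthogonal ensemble (GOE).

For a diagonal $r\times r$ matrix $\rho$ with entries in $[0,1)$, define $\mathcal H_{r,\rho}$ by the form $\mathfrak h^+[f_+]+\mathfrak h^-[f_-]$, restricted to pairs with

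$$f_\pm(0)=(I\pm\rho)^{1/2}c\quad\text{for some vector }c.$$

Denote its eigenvalues by $\Lambda^{r,\rho}_1\le\Lambda^{r,\rho}_2\le\cdots$. For $\rho=0$ the condition is continuity at the origin, so

$$\mathcal H_{r,0}=-\frac{d^2}{dx^2}+r|x|+\sqrt2B'_x\qquad\text{on }L^2(\mathbb R,\mathbb R^r).$$

Imposing $f_\pm(0)=0$ instead gives eigenvalues $\Lambda_j^D$. Their negatives are the union of two independent Airy$_1$ processes.

If $-\zeta$ is not a Dirichlet eigenvalue of $\mathfrak h^\pm$, the problem

$$F''=(rx+\zeta+\sqrt2\,(B^\pm)')F,\qquad F(0)=I, \tag{3}$$

has a unique matrix solution $F^\pm_\zeta$ with columns in $L^*$. Its *Weyl function* $G^\pm(\zeta)=(F^\pm_\zeta)'(0)$ is analytic in $\zeta$. Let $N^\pm(t)$ count the Dirichlet eigenvalues below $-t$.

For real $t$, write $f_\pm$ as $F_t^\pm f_\pm(0)$ plus a function that vanishes at zero. By integration by parts, the two pieces are orthogonal for $\mathfrak h^\pm+t$, and the first contributes $-f_\pm(0)^TG^\pm(t)f_\pm(0)$. Therefore

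$$\#\{j:-\Lambda_j^{r,\rho}>t\}=N^+(t)+N^-(t)+n_+\Big(\sum_\pm(I\pm\rho)^{1/2}G^\pm(t)(I\pm\rho)^{1/2}\Big). \tag{4}$$

We call $t$ *regular* if almost surely $-t$ is an eigenvalue of none of the operators under consideration. Only countably many $t$ fail to be regular.

### 3.3 Two samples of one block model

The derivation has three steps.

**Step 1:** We measure the residue. The critical window has width $h$, so the error must be $o(h)$, even when $\Theta$ diverges.

**Lemma 1.** *(a) We have $Y_0^TY_0=I+O_\prec(n^{-1/2})$ and $U^TY_0=\Theta^{-1}+O_\prec(n^{-1/2})$.*

*(b) In the random-walk version, $\hat Q_Au_1=0$. Let $X=(u_2,\dots,u_k)$ and $\hat Y_0=\theta_2\hat Q_AX$. Then*

$$\hat Y_0^T\hat Y_0=\nu I+O_\prec(n^{-1/2}),\qquad \nu=1+\lambda(\lambda-2\mu)>0,$$

*and $X^T\hat Y_0=O_\prec(n^{-1/2})$. The entries of $\hat Y_0$, and of all unit vectors in $\ker\hat Q_A$, are $O_\prec(n^{-1/2})$.*

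**Step 2:** We describe the noise at its two edges jointly. For deterministic $n\times r$ matrices $E_\pm$, each with orthonormal columns, let

$$G_n^\pm(\zeta)=h^{-1}\big(E_\pm^T(2+h^2\zeta\mp Z)^{-1}E_\pm-I\big).$$

Let $N_n^\pm(t)$ count the eigenvalues of $\pm Z$ above $2+h^2t$.

**Lemma 2.** *Jointly over both signs and finitely many regular $t$,*

$$(N_n^\pm(t),G_n^\pm(t))\Rightarrow(N^\pm(t),G^\pm(t)).$$

**Step 3:** For the random-walk version we must also control the degrees of $G_B$. Their relative fluctuations are of order $n^{-1/2}$, much larger than the scale $h^2$ of interest. Put $\Delta=\operatorname{diag}(Z\mathbf 1)$, $\hat D=I+\Delta/\theta_1$, and

$$H_0=\begin{pmatrix}zI&-Z\\-Z&zI\end{pmatrix},\qquad \hat H=\begin{pmatrix}z\hat D^2&-Z\\-Z&zI\end{pmatrix}.$$

**Lemma 3.** *Let $z=2+h^2t$ with $t$ regular. Then $n_-(\hat H)=n_-(H_0)$ with probability tending to one. For deterministic unit vectors $x,y\in\mathbb R^{2n}$ with entries $O(h)$, we have $x^T(\hat H^{-1}-H_0^{-1})y=o_P(h)$.*

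These steps yield the main result. Convergence in distribution below is joint over any fixed set of indices $j\ge1$.

**Theorem 1.** *(A) For weight matrices and every fixed $d\ge k$,*

$$n^{2/3}(\sigma_j-2)\Rightarrow-\Lambda_j^{k,\rho}.$$

*In particular, for fixed $p,q$ the limit depends only on $k$.*

*(B) For random-walk matrices there are three cases.*

1. *If $\lambda<2\mu$, then $n^{2/3}(\hat\sigma_j-2)\Rightarrow-\Lambda^D_j$.*
2. *If $\lambda=2\mu$, then $n^{2/3}(\hat\sigma_j-2)\Rightarrow-\Lambda_j^{k-1,0}$.*
3. *If $\lambda>2\mu$, then $\hat\sigma_1,\dots,\hat\sigma_{k-1}$ converge in probability to $\sqrt\nu+1/\sqrt\nu>2$, and $n^{2/3}(\hat\sigma_{k-1+j}-2)\Rightarrow-\Lambda_j^D$.*

*Proof.* Condition on $W_A$, on the event that the errors in Lemma 1 are at most $n^{-2/5}$. It suffices to treat an arbitrary deterministic sequence of such matrices. Take the polar decomposition $YT$ of $Y_0$ or $\hat Y_0$. In both versions the matrix of interest has the form

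$$\hat D^{-1}(Z+XTY^T)(I-VV^T).$$

Here $X,Y$ have $r$ orthonormal columns each, $V$ has $d$ orthonormal columns, and

$$V^TY=0,\qquad T=\tau I+o(h),\qquad X^TY\to\rho.$$

In (A), $X=U$, $r=k$, $\tau=1$, and $\hat D$ is replaced by $I$. In (B), $r=k-1$, $d=k$, $\tau=\sqrt\nu$ and $\rho=0$. Write $H=H_0$ in (A) and $H=\hat H$ in (B).

Define

$$\mathbf P_\pm=\frac1{\sqrt2}\binom{X}{\pm Y},\quad \mathbf V=\binom0V,\quad \mathbf E=(\mathbf P_+,\mathbf P_-,\mathbf V),\quad \mathbf T=\operatorname{diag}(T^{-1},-T^{-1},0_d).$$

The columns of $\mathbf E$ are orthonormal. The number $\mathcal N(z)$ of singular values above $z>0$ equals the negative index of

$$H-\mathbf P_+T\mathbf P_+^T+\mathbf P_-T\mathbf P_-^T\quad\text{on }\ker\mathbf V^T.$$

We compute the negative index of $\left(\begin{smallmatrix}H&\mathbf E\\\mathbf E^T&\mathbf T\end{smallmatrix}\right)$ in two ways. Eliminating the blocks $\pm T^{-1}$ and then the constraint gives $r+d+\mathcal N(z)$. Eliminating $H$ instead, we obtain

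$$\mathcal N(z)=n_-(H)+n_+(\mathbf E^TH^{-1}\mathbf E-\mathbf T)-r-d. \tag{5}$$

Let $z=2+h^2t$ with $t$ regular. By Lemma 3 we may replace $H$ by $H_0$, at the cost of $o_P(h)$ in the second matrix. We have $n_-(H_0)=N_n^+(t)+N_n^-(t)$ and

$$H_0^{-1}=\frac12\sum_\pm\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}\otimes(z\mp Z)^{-1}. \tag{6}$$

Lemma 2 gives $\mathbf E^TH^{-1}\mathbf E=I+O_P(h)$. Hence the block of $\mathbf E^TH^{-1}\mathbf E-\mathbf T$ belonging to $(\mathbf P_-,\mathbf V)$ has a positive definite limit and contributes $r+d$ to Eq. (5). Its coupling to the first block is $O_P(h)$.

Take polar decompositions $(X\pm Y)/2=E_\pm C_\pm$, so that $C_\pm^2\to(I\pm\rho)/2$. A Schur complement now gives, with probability tending to one,

$$\mathcal N(z)=N_n^+(t)+N_n^-(t)+n_+\Big(\frac{1-\tau^{-1}}hI+\sum_\pm C_\pm G_n^\pm(t)C_\pm+o_P(1)\Big).$$

If $\tau=1$, this converges to Eq. (4) by Lemma 2. The limiting matrix is almost surely invertible because $t$ is regular. If $\tau<1$, the last term tends to $0$, and if $\tau>1$, it tends to $r$. The convergence is joint over finitely many $t$ from a dense set, which proves all the distributional claims.

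Finally, let $\tau>1$ and fix $z>2$. Since $\|\hat D-I\|\to0$, the local law in App. A.1 gives $n_-(H)=0$ and $\mathbf E^TH^{-1}\mathbf E\to g(z)I$, where $g+1/g=z$ and $0<g<1$. By Eq. (5), $\mathcal N(z)$ tends to $r$ for $z<\tau+1/\tau$ and to $0$ for $z>\tau+1/\tau$. ∎

## 4 Examples

### 4.1 Comparison with Tracy–Widom

Treating the projected matrix as pure noise would predict the limit $-\Lambda_1^D$, the maximum of two independent GOE Tracy–Widom variables. In fact $\Lambda_1^{r,\rho}<\Lambda_1^D$ almost surely. A Dirichlet ground state has nonzero derivative at the origin, so it is not stationary in the larger form domain. The Tracy–Widom prediction therefore underestimates the leading level.

The effect is present even for two Erdős–Rényi graphs, where $k=1$. Let $F(t;w)$ be the deformed Tracy–Widom law of Bloemendal and Virág (2013), for the boundary condition $f'(0)=wf(0)$. The argument for Eq. (4) gives $F(t;w)=\Pr(N^+(t)=0,\,G^+(t)\le w)$. By independence of the two sides, for regular $t$,

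$$\lim_{n\to\infty}\Pr\big(n^{2/3}(\sigma_1-2)\le t\big)=\int_{\mathbb R}F(t;-w)\,d_wF(t;w).$$

### 4.2 Spurious outliers

Since $\mu$ has the sign of $1-p-q$, the random-walk version produces $k-1$ spurious outliers whenever $p+q\ge1$. For $k=2$, the exact condition is

$$p^2+4pq+q^2>p+q.$$

The following values are computed from Theorem 1 for $k=2$.

| $(p,q)$ | $\nu$ | Leading level under the null |
|---|---|---|
| $(0.3,\,0.1)$ | $0.85$ | at the edge, with limit law $-\Lambda_1^D$ |
| $(6/13,\,3/13)$ | $1$ | at the edge, with limit law $-\Lambda_1^{1,0}$ |
| $(0.9,\,0.1)$ | $1.64$ | outlier near $2.06$ |
| $(0.99,\,0.1)$ | $\approx2.98$ | outlier near $2.30$ |

In the last two rows, the first gap is of order one and the next gaps are of order $n^{-2/3}$. An isolated leading level is therefore not sufficient evidence of a difference.

## 5 Discussion and future work

Theorem 1 provides asymptotic critical values for DiSC in a block model. Before rescaling, the null levels of the original algorithm are of order $n^{-1/2}$, so the effects found here matter for weak differences. We make no claim that the resulting test has optimal power.

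Our analysis assumes dense graphs, equal communities and independent edges. Kernel graphs built from data have dependent edges and are not covered. We also leave open a growing number of removed eigenvectors, and the case $d>k$ for random-walk matrices.

## A Proofs of Lemmas 1–3

### A.1 Preliminaries

Let $R=R(z)=(z-Z)^{-1}$, $R_{xy}=x^TRy$ and $\eta=|\operatorname{Im}z|$. Let $g=g(z)$ solve $g+1/g=z$ with $|g|<1$. Primes on $R$ and $g$ indicate other spectral parameters. We write $\langle M\rangle=n^{-1}\operatorname{tr}M$.

**Local law and edge universality.** Suppose $Z$ is symmetric with independent centered entries, whose variances are of order $1/n$ and have row sums $1$. Suppose also that $\sqrt nZ_{ij}$ is uniformly subgaussian. For deterministic unit vectors $x,y$, bounded $z$ and $\eta\ge n^{-1+c}$,

$$|R_{xy}-g\,x^Ty|\prec\sqrt{|\operatorname{Im}g|/(n\eta)}+1/(n\eta).$$

The error is $O_\prec(n^{-1/2})$ uniformly on compact sets disjoint from $[-2,2]$. Any fixed number of extreme eigenvalues lie within $O_\prec(h^2)$ of $\pm2$ (Bloemendal et al., 2014, Theorems 2.12 and 2.15 and Eq. (2.33)). At each edge separately, the rescaled eigenvalues converge to the Airy$_1$ process (Bourgade et al., 2014, Theorem 2.7).

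After a scalar rescaling, the bounds used below also hold when all row sums equal the same number $1+O(1/n)$.

On $\mathcal D=\{z:\ ||\operatorname{Re}z|-2|\le Ch^2,\ h^2/C\le\eta\le C\}$ we have $|\operatorname{Im}g|=O(\sqrt\eta)$. Thus

$$R_{xy}=g\,x^Ty+O_\prec(h),\qquad \|Rx\|^2=|\operatorname{Im}R_{xx}|/\eta\prec h^{-1}. \tag{7}$$

By a resolvent expansion, the first bound holds uniformly when one entry of $Z$ is changed by $O(n^{-1/2})$. All quantities averaged below are polynomially bounded, so $\prec$ passes to expectations and we may discard the event $\|Z\|>3$.

**Spectral windows.** For $\kappa=h^2,2h^2,4h^2,\ldots\le4$, let $\Pi_\kappa$ project onto the eigenvalues $\omega$ with $\kappa\le h^2+||\omega|-2|<2\kappa$. There are $O(\log n)$ windows. For $z\in\mathcal D$,

$$\|R\Pi_\kappa\|\le C/\kappa,\qquad \Pi_\kappa\preceq-C\kappa\sum_\pm\operatorname{Im}R(\pm2+i\kappa),\qquad\langle\Pi_\kappa\rangle\prec\kappa^{3/2}. \tag{8}$$

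**Cumulant expansion.** For a centered variable $\xi$ with cumulants $c_m$,

$$\mathbb E\,\xi f(\xi)=\sum_{m=1}^{\ell}\frac{c_{m+1}}{m!}\mathbb Ef^{(m)}(\xi)+O\big(\mathbb E|\xi|^{\ell+2}\sup|f^{(\ell+1)}|\big), \tag{9}$$

where the supremum is over the convex hull of the range of $\xi$ (Khorunzhy et al., 1996).

### A.2 Auxiliary lemmas

The next two lemmas reduce Lemma 2 to the GOE. They use the Green function comparison method of Erdős, Yau and Yin (2012). The gain obtained by placing a traceless matrix between resolvents is an idea of Cipolloni, Erdős and Schröder (2021).

**Lemma 4.** *Let $Z$ be Gaussian with variances $(1+\delta_{ij})s_{ij}$. Let $J=\operatorname{diag}(\sqrt n\,u_a)$ with $a\ge2$. For $z,z'\in\mathcal D$ and deterministic unit vectors $x,y$,*

$$\mathbb E|(RJR')_{xy}|^2\prec1,\qquad \mathbb E|\langle JR\rangle|^2\prec n^{-1},\qquad \mathbb E|(RJRJR)_{xy}|\prec h^{-1}.$$

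*Proof.* Put $M=RJR'$, and let $I_b$ project onto the coordinates of community $b$. Suppose that, for some $K\ge1$,

$$\mathbb E\langle\Pi_\kappa J\Pi_{\kappa'}J\rangle\prec K\kappa\kappa'\sqrt{\kappa\wedge\kappa'}. \tag{10}$$

By Eq. (8), this holds with $K=h^{-2}$. Split both resolvents into windows. By Cauchy–Schwarz, one pair of windows contributes to $\langle I_bM\rangle$ at most

$$C(\kappa\kappa')^{-1}\langle\Pi_\kappa J\Pi_{\kappa'}J\rangle^{1/2}\langle\Pi_{\kappa\wedge\kappa'}\rangle^{1/2}.$$

Its contribution to $\langle MM^*\rangle$ is at most $C(\kappa\kappa')^{-2}\langle\Pi_\kappa J\Pi_{\kappa'}J\rangle$. Hence

$$\sum_b\mathbb E|\langle I_bM\rangle|^2+n^{-1}\mathbb E\langle MM^*\rangle\prec K. \tag{11}$$

The identity $zR=I+ZR$ and Gaussian integration by parts give

$$z\,\mathbb E\langle JM\rangle=\mathbb E\langle J^2R'\rangle+\frac1n\sum_{i,j}s_{ij}J_{ii}\,\mathbb E\big[R_{jj}M_{ii}+M_{jj}R'_{ii}+(R_{ji}+R'_{ji})M_{ji}\big].$$

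Replace $R_{jj},R'_{ii}$ by $g,g'$. Since $S$ and $J$ are constant on communities, Eqs. (7) and (11) bound the error by $O_\prec(h\sqrt K)$. Cauchy–Schwarz gives the same bound for the last term in brackets. Using Eq. (1) and $z-g=1/g$, we obtain

$$\mathbb E\langle JRJR'\rangle=\frac{gg'}{1-\mu gg'}+O_\prec(h\sqrt K).$$

Take imaginary parts in both resolvents. The main term becomes $O(\sqrt{\eta\wedge\eta'})$. By Eq. (8), Eq. (10) then holds with $\sqrt K$ in place of $K$. Iterating an arbitrary fixed number of times proves Eqs. (10) and (11) with $K=1$.

The law of $Z$ is invariant under independent rotations of the communities. Averaging over them and using fourth moments on the sphere, we bound $\mathbb E|M_{xy}|^2$ by a constant times the left side of Eq. (11). This proves the first claim.

By symmetry among the communities, $\mathbb E\langle JR\rangle=0$. The Gaussian Poincaré inequality bounds its variance by $Cn^{-2}\mathbb E\langle MM^*\rangle$ with $z'=z$. This proves the second claim.

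For the third, rotation invariance and Eq. (10) give

$$\mathbb E\|\Pi_\kappa JRy\|^2\le k\,\mathbb E\langle R^*J\Pi_\kappa JR\rangle\prec\kappa/h.$$

It remains to use $|(RJRJR)_{xy}|\le C\sum_\kappa\kappa^{-1}\|\Pi_\kappa JR^*x\|\,\|\Pi_\kappa JRy\|$. ∎

**Lemma 5.** *Let $\varphi$ be a smooth function, with bounded derivatives, of finitely many entries of $G_n^\pm(\zeta)$ at fixed nonreal points. Replacing $Z$ by a GOE matrix changes $\mathbb E\varphi$ by $O_\prec(n^{-1/6})$.*

*Proof.* Up to signs and additive constants, the arguments of $\varphi$ have the form $h^{-1}R_{xy}$ with $z\in\mathcal D$.

First interpolate along $\sqrt tZ+\sqrt{1-t}\,Z^G$, where $Z^G$ is an independent copy of the matrix in Lemma 4. Let $\alpha_i=h+\sum_x|x_i|$, where the sum is over the finitely many vectors involved. Set

$$\beta_{ij}=(\alpha_i^2+\alpha_j^2)/h,\qquad\gamma_{ij}=\alpha_i\alpha_j/h.$$

By Eq. (7), the first derivative of $h^{-1}R_{xy}$ in $Z_{ij}$ is $O_\prec(\gamma_{ij})$, and higher derivatives are $O_\prec(\beta_{ij})$. The sums of $\alpha_i,\alpha_i^2,\alpha_i^3,\alpha_i^4$ are $O(n^{2/3}),O(n^{1/3}),O(1),O(1)$, respectively. Summing over $i,j$, we get

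$$\sum(\beta+\beta^2)=O(n^{5/3}),\qquad\sum(\beta\gamma+\gamma^3+\beta\gamma^2+\gamma^4)=O(n^{4/3}).$$

Apply Eq. (9) with $\ell=2$ to $d\,\mathbb E\varphi/dt$. The second-order terms cancel off the diagonal. On the diagonal they contribute $n^{-1}\sum_iO_\prec(\beta_{ii}+\gamma_{ii}^2)=O_\prec(h)$. The remainder carries a factor $n^{-2}$ and is also $O_\prec(h)$.

The third cumulants $c_{ij}$ of $Z_{ij}$ are $O(n^{-3/2})$. The third-order terms containing $\varphi''$ or $\varphi'''$ therefore total $O_\prec(n^{-1/6})$. In the term containing $\varphi'$, each monomial has two inner resolvent entries. Replacing these by $g$ on the diagonal and $0$ off it costs $O_\prec(n^{-3/2}h\sum\beta)=O_\prec(n^{-1/6})$. The terms with $i=j$ are smaller. What remains is a bounded multiple of

$$h^{-1}\sum_{i,j}c_{ij}R_{xi}R_{jy}.$$

The matrix $(c_{ij})$ is constant on blocks, so it equals $n^{-1/2}UCU^T$ for a bounded $k\times k$ matrix $C$. By Eq. (7), this last expression is $O_\prec(h^{-1}n^{-1/2})=O_\prec(n^{-1/6})$.

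Next, move $\mu$ to $0$ in the Gaussian model. Let $\nabla_{ij}$ differentiate in the direction $e_ie_j^T+e_je_i^T$. Summing over the $k-1$ matrices $J$ of Lemma 4,

$$\frac d{d\mu}\mathbb E\varphi=\frac1{4n}\sum_J\sum_{i,j}J_{ii}J_{jj}\,\mathbb E\nabla_{ij}^2\varphi.$$

Up to bounded factors, the resulting terms have the forms

$$h^{-1}\langle JR\rangle(RJR)_{xy},\qquad h^2(RJRJR)_{xy},\qquad h\,(RJR')_{xx'}(RJR')_{yy'}.$$

By Lemma 4, their expected absolute values are $O_\prec(n^{-1/6})$, $O_\prec(h)$ and $O_\prec(h)$. At $\mu=0$ the model is the GOE. ∎

### A.3 Proof of Lemma 1

In this subsection, $Z$ and $\Delta=\operatorname{diag}(Z\mathbf 1)$ refer to $G_A$.

**(a)** Put $\Gamma(z)=U^TR(z)U$ and $K(z)=(\Theta^{-1}-\Gamma(z))^{-1}$. The Woodbury identity gives

$$\Theta U^T\big(z-W_A/\sqrt{nv}\big)^{-1}U\Theta=K(z)-\Theta. \tag{12}$$

Fix $g_0\in(\|\rho\|,1)$ and consider the ellipse $|g(z)|=g_0$. On it, $K=(\Theta^{-1}-g)^{-1}+O_\prec(n^{-1/2})$. The number of eigenvalues to its right is $n_+(\Gamma(g_0+1/g_0)-\Theta^{-1})=k$. By interlacing, all other eigenvalues lie inside it.

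For $d=k$, integrate Eq. (12) over the ellipse and substitute $z=g+1/g$. This yields

$$Y_0^TY_0=\frac1{2\pi i}\oint_{|g|=g_0}(1-g^{-2})(g-\Theta^{-1})^{-1}\,dg+O_\prec(n^{-1/2}),$$

with the circle oriented counterclockwise. All poles lie inside the circle, and the integrand is asymptotic to $I/g$ at infinity. The main term is therefore exactly $I$.

For $d>k$, each additional eigenvector $\psi$ has eigenvalue $2+O_\prec(h^2)$, again by interlacing. Take imaginary parts in Eq. (12) at $z=2+in^{-1/2}$. There $\Gamma(z)\to I$, so $K(z)$ is bounded, and

$$\|\Theta U^T\psi\|^2\le2n^{-1/2}\|K(z)\|\prec n^{-1/2}.$$

Removing these eigenvectors preserves the estimate. Finally, $U^TY_0=\Theta^{-1}Y_0^TY_0$.

**(b)** Since $P_A\mathbf 1=\mathbf 1$, we have $\hat Q_Au_1=0$. Hoeffding's inequality gives $\|\Delta\|\prec1$, so

$$\theta_1P_A=U\Theta U^T+L+O_\prec(n^{-1/2}),\qquad L=Z-\theta_1^{-1}\Delta U\Theta U^T.$$

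The nonzero eigenvalues of $U\Theta U^T/\theta_1$ are the constants $1$ and $\lambda$. Applying the Riesz projection of $P_A$ for these clusters to $U$ gives a basis $\Phi=U+O_\prec(n^{-1/2})$ of $\ker\hat Q_A$. This proves the claim about unit vectors in the kernel. From $\hat Q_AP_A\Phi=0$ we get

$$\hat Q_AU\Theta=-(I-UU^T)LU+O_\prec(n^{-1/2})=-LU+O_\prec(n^{-1/2}).$$

The last step uses Hoeffding's inequality, since the entries of $U^TLU$ are linear in $Z$ with coefficients $O(1/n)$.

For a unit vector $u$ in the span of $X$, we have $(Lu)(i)=\sum_jZ_{ij}(u(j)-\lambda u(i))=O_\prec(n^{-1/2})$. By Eq. (1),

$$\mathbb E\|Lu\|^2=\sum_{i,j}s_{ij}(u(j)-\lambda u(i))^2=1-2\lambda\mu+\lambda^2=\nu\ge1-\mu^2.$$

The function $Z\mapsto\|Lu\|$ is convex and $O(1)$-Lipschitz in the Frobenius norm, and the entries of $Z$ are $O(n^{-1/2})$. Talagrand's convex concentration inequality gives $\|Lu\|^2=\nu+O_\prec(n^{-1/2})$. Polarization gives the Gram matrix, and $X^T\hat Y_0=\theta_2^{-1}\hat Y_0^T\hat Y_0$. ∎

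### A.4 Proof of Lemma 2

**Nonreal parameters.** Fix $\zeta$ with $\operatorname{Im}\zeta>0$, and let $z=2+h^2\zeta$. By Lemma 5 we may take $Z$ to be GOE. Assume first that $E_+=E_-=E$.

We use the block tridiagonal form of Bloemendal and Virág (2016, Eq. (2.3)), in a basis that begins with $E$. Its diagonal blocks $a_j$ and subdiagonal blocks $I+b_j$ are independent. The matrix $\sqrt n\,a_j$ is symmetric Gaussian with variances $1+\delta_{ii'}$. The matrix $\sqrt n(I+b_j)$ is triangular, with standard Gaussian off-diagonal entries and diagonal entries $\chi_{n-jr-i+1}$, $1\le i\le r$.

Set $b_0=0$ and

$$\Upsilon_j=h^{-1}\sum_{i=1}^j(z-2-a_i-b_{i-1}-b_{i-1}^T).$$

By the functional central limit theorem, $\Upsilon_{\lfloor x/h\rfloor}$ converges locally uniformly in law to $\Upsilon(x)=\zeta x+rx^2/2+\sqrt2B_x^+$. Also $\max_{j\le L/h}\|b_j\|=o_P(h)$ for fixed $L$.

Passing to $-Z$ and alternating the signs of the basis blocks replaces $a_i$ by $-a_i$. The scaled, centered sums of $a_i$ and of $b_i+b_i^T$ tend to independent Brownian motions with equal covariance. Their sum and difference are independent, so the two edges produce independent $B^+$ and $B^-$. By the Skorokhod representation, we may assume that these limits hold almost surely.

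Let $F_j$ be the $j$th block of $(z-Z)^{-1}E$, and let $F_0=I$. Define

$$K_j=h^{-1}\big((I+b_j)^TF_{j+1}-F_j\big)-\Upsilon_jF_j.$$

Then $K_0=G_n^+(\zeta)$, and the resolvent equation becomes

$$F_j-F_{j-1}=h(K_{j-1}+\Upsilon_{j-1}F_{j-1})-b_{j-1}^TF_j,$$

$$K_j-K_{j-1}=(h^{-1}b_{j-1}-\Upsilon_{j-1})(F_j-F_{j-1}).$$

Up to coefficients of size $o(h)$, this is the Euler scheme for $F'=K+\Upsilon F$, $K'=-\Upsilon F'$. That system is equivalent to the differential equation in Eq. (3). By Gronwall's inequality, the fundamental solutions converge locally uniformly.

We identify the initial slope by Weyl's limit-point argument. The resolvent identity gives

$$\operatorname{Im}\zeta\cdot h\sum_{j\ge1}F_j^*F_j=-\operatorname{Im}K_0.$$

The terms with $j\le1/h$ make the trace of the left side at least $c\|K_0\|^2-C$. Hence $K_0$ is bounded, and every limit point produces a square-integrable solution of Eq. (3).

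Let $f$ be a column of the difference between this solution and $F^+_\zeta$, so that $f(0)=0$. For a smooth cutoff $\chi$,

$$\mathfrak h^+[\chi f]+\operatorname{Re}\zeta\,\|\chi f\|_2^2=\int\chi'^2|f|^2.$$

Letting $\chi\uparrow1$ with $|\chi'|\le1$ shows that $f\in L^*$. The Dirichlet spectrum is real, so $f=0$. Thus $G_n^+(\zeta)\to G^+(\zeta)$. The same argument applies on the other side, simultaneously for all such $\zeta$.

If $E_+\ne E_-$, apply this result to a frame with $2r$ columns whose span contains both. This shows that $G_n^+$ and $G_n^-$ are asymptotically independent. Applying it to each of $E_\pm$ identifies the marginals.

**Real parameters.** Return to the Bernoulli matrix $Z$. Along a subsequence, couple the preceding convergence with that of the rescaled eigenvalues of $\pm Z$, whose limits we call $\omega_1^\pm>\omega_2^\pm>\cdots$. On compact sets avoiding these points, the spectral theorem gives

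$$\|G_n^\pm(\zeta)-G_n^\pm(i)\|\le C\|\operatorname{Im}G_n^\pm(i)\|.$$

By Vitali's theorem, $G_n^\pm\to G^\pm$ off $\{\omega_j^\pm\}$. In particular, all poles of $G^\pm$ belong to this set.

Every Dirichlet eigenpair $(\Lambda,f)$ of $\mathfrak h^\pm$ produces a pole at $-\Lambda$. Indeed, Green's identity gives

$$(\Lambda+\zeta)\int f^TF_\zeta=f'(0)^T\ne0,\qquad -\operatorname{Im}G(\zeta)=\operatorname{Im}\zeta\int F_\zeta^*F_\zeta.$$

So the $j$th largest negated Dirichlet eigenvalue is at most $\omega_j^\pm$. Both have the law of the $j$th Airy$_1$ point, hence they are almost surely equal. This gives the joint convergence of $N_n^\pm(t)$ and $G_n^\pm(t)$ at regular $t$. ∎

### A.5 Proof of Lemma 3

Call a deterministic vector *flat* if it has norm $O(1)$ and entries $O(h)$. Fix $j$, and let each of $x,y$ be flat or equal to $e_j$. Let $\Phi$ be a product of $m\le2$ entries $R''_{wj}$ with $w$ flat. For spectral parameters in $\mathcal D$, we claim that

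$$\mathbb E\Big[\Delta_{jj}\Phi\Big(\sum_{i\ne j}\Delta_{ii}R_{xi}R'_{iy}-gg'(g+g')\,x^TSy\Big)\Big]=O_\prec(n^{-1/6}h^m). \tag{13}$$

Write $\Delta_{ii}=\sum_aZ_{ia}$. Each of the $m+2$ resolvent factors is $O_\prec(h)$. The terms with $a\in\{i,j\}$ therefore total $O_\prec(n^{1/2}h^{m+2})$, which is the required size. For the other terms, apply Eq. (9) with $\ell=1$. Derivatives in $Z_{ia}$ do not affect $\Delta_{jj}$ and keep each resolvent factor $O_\prec(h)$. The remainders thus satisfy the same bound.

Let $\delta_i=\sum_{a\ne i,j}s_{ia}\,\partial/\partial Z_{ia}$. The vector $\sum_{a\ne i,j}s_{ia}e_a$ has norm $O(n^{-1/2})$. Applying Eq. (7) to it gives

$$\delta_iR''_{wj}=O_\prec(n^{-1/2}h),\qquad\delta_iR_{xi}=g^2(Sx)_i+O_\prec(n^{-1/2}h).$$

The errors again total $O_\prec(n^{1/2}h^{m+2})$. Moreover, $\sum_{i\ne j}g^2(Sx)_iR'_{iy}=g^2g'\,x^TSy+O_\prec(h)$. The factor $R'_{iy}$ is treated symmetrically, which proves Eq. (13).

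We apply Eq. (13) with $m=0,1,2$ and sum over $j$. The terms with $i=j$ are bounded by Eq. (7), and $e_j^TSy=O(n^{-1/2})$. Together with Eq. (8), this gives, for flat $x,y$ and $\xi=x^TR\Delta R'y$,

$$\mathbb E\|\Pi_\kappa\Delta\Pi_{\kappa'}\|_F^2\prec n\kappa\kappa'\big(n^{-1/6}+\sqrt{\kappa\kappa'}\big),$$

$$\mathbb E\|\Pi_\kappa\Delta Ry\|^2\prec\kappa\,n^{5/6}h,\qquad\mathbb E|\xi|^2\prec n^{1/6}+\mathbb E|\xi|.$$

The last bound implies $\mathbb E|\xi|^2\prec n^{1/6}$. When $\kappa\kappa'>n^{-1/3}$, we use $\|\Delta\|\prec1$ in place of the first.

Put $\Omega=\sum_\kappa\kappa^{-1/2}\Pi_\kappa$, so that $\|\Omega\|\le h^{-1}$. Let $\mathcal E=z(\hat D^2-I)$, with $z=2+h^2t$. Then $\mathcal E=2z\Delta/\theta_1+O_\prec(n^{-1})$, and $\theta_1$ is of order $\sqrt n$. With $\varepsilon=n^{-1/13}$, the preceding bounds yield

$$\|\Omega\mathcal E\Omega\|=O_P(\varepsilon),\qquad\|\Omega\mathcal ERy\|=O_P(\varepsilon\sqrt h),\qquad x^TR\mathcal ER'y=O_P(\varepsilon h). \tag{14}$$

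Since $t$ is regular, edge universality gives $\|\Omega^{-2}R(\pm z)\|=O_P(1)$. By the resolvent identity and Eq. (7),

$$R(\pm z)y=R(\pm(2+ih^2))y+\Omega w,\qquad\|w\|=O_P(n^{\epsilon}\sqrt h)$$

for every $\epsilon>0$. Hence Eq. (14) also holds for resolvents at the real points $\pm z$, with $\varepsilon=n^{-1/14}$.

Let $\boldsymbol\Omega=\Omega\oplus\Omega$ and $\boldsymbol{\mathcal E}=\mathcal E\oplus0=\hat H-H_0$. The matrix $\boldsymbol\Omega H_0\boldsymbol\Omega$ has inverse of norm $O_P(1)$, and it differs from $\boldsymbol\Omega\hat H\boldsymbol\Omega$ by $o_P(1)$. The two matrices therefore have the same inertia with probability tending to one, and $\|(\boldsymbol\Omega\hat H\boldsymbol\Omega)^{-1}\|=O_P(1)$. Finally,

$$\hat H^{-1}-H_0^{-1}=-H_0^{-1}\boldsymbol{\mathcal E}H_0^{-1}+H_0^{-1}\boldsymbol{\mathcal E}\boldsymbol\Omega\,(\boldsymbol\Omega\hat H\boldsymbol\Omega)^{-1}\,\boldsymbol\Omega\boldsymbol{\mathcal E}H_0^{-1}.$$

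Between flat vectors, Eqs. (6) and (14) bound the two terms by $O_P(\varepsilon h)$ and $O_P(\varepsilon^2h)$. Both are $o_P(h)$. ∎
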